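# Double Bandit Sampling for Linear Separation at the Best Rescaled Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

The running time of perceptron-type methods is governed by the margin, which depends on how both the examples and the features are scaled. We propose a sampling method, called DBS, that adapts to both scalings at once. Suppose that $n$ examples in $d$ dimensions, with $\mathrm{nnz}$ nonzero entries, are separable with margin $\rho$ after some unknown rescaling of examples and features. In the real-arithmetic model, DBS finds a separator in expected time
$$\tilde O\Big(\big(\mathrm{nnz}+\sqrt{\mathrm{nnz}\,(n+d)}/\rho\big)\log\Delta\Big),$$
where $\Delta$ is the dynamic range of a separator with this margin. With $\varepsilon$ in place of $\rho$, the same time suffices to solve any system $Ax\ge b,\ x\ge0$ that has a solution of range $\Delta$, up to a relative change $\varepsilon$ in each coefficient. For feasible mixed packing-covering programs the range factor disappears, giving width-independent time $\tilde O(\mathrm{nnz}+\sqrt{\mathrm{nnz}\,(n+d)}/\varepsilon)$. The earlier nearly linear, width-independent bounds that we know for these programs are at least quadratic in $1/\varepsilon$.

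## 1 Introduction

The perceptron is the basic stochastic method for linear classification. On data with margin $\gamma$ it makes at most $1/\gamma^2$ updates. Sampling both examples and coordinates gives total time $\tilde O((n+d)/\gamma^2)$ [1], and variance reduction gives $\tilde O(\mathrm{nnz}+\sqrt{\mathrm{nnz}\,(n+d)}/\gamma)$ [2]. However, $\gamma$ is measured in the units in which the data happen to be written. A change of units can make it arbitrarily small without affecting separability.

Two forms of adaptivity address uneven scales. AdaGrad and Adam give each parameter its own step size. Bandit sampling gives each example its own weight. Liu, Wu and Mozafari [3] combine the two, and motivate the combination by a classification problem whose data are heavy-tailed across both examples and features. This raises a question that their analysis does not answer: can a method run as fast as if the best scale for every example and every feature had been supplied in advance? The two choices interact. On some data, either one alone leaves an exponentially small margin, while both together give a constant margin.

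In this paper, we answer the question positively for linear separation, up to logarithmic factors. Our method, DBS (Double Bandit Sampling), treats examples and parameters as arms of the same kind. Each arm has an exponential weight, a scale and a clock of its own, and most updates read a single entry of the data. DBS matches the bound of [2] with $\gamma$ replaced by the best margin over all diagonal rescalings and all $\ell_q$ geometries. The price is a factor $\log\Delta$ for the dynamic range of the separator.

The result also has consequences for linear programming. Width-independent solvers, whose running times do not depend on the size of the coefficients, have been developed for programs with nonnegative data. DBS allows arbitrary signs, with logarithmic dependence on the range. On mixed packing-covering programs it achieves $1/\varepsilon$ dependence with no dependence on width or range.

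## 2 Related Work

**Sampling methods for games.** Grigoriadis and Khachiyan [4] solve a skew-symmetric game by sampling from exponential weights, and [1] treats Euclidean margins. Carmon et al. [2] sample the difference between the iterate and a snapshot. Alacaoglu and Malitsky [5] refresh the snapshot at random times. We use all of these ideas. Their guarantees are additive and depend on a fixed norm of the matrix. Our rule for overreacting to recent feedback plays the role of optimism [6]. Analyzing a continuous-time process that can be simulated exactly follows Even et al. [7].

**Scale-adaptive methods.** Kempka et al. [8] give online learners that are invariant to feature scales, and our weights resemble their predictions. Jambulapati et al. [9] compute near-optimal diagonal scalings for linear equations, one side at a time. Rescaled perceptrons [10] and interior point methods [11] depend only logarithmically on the margin, but have larger polynomial costs in the dimension. They remain preferable when $\rho$ is very small.

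**Width-independent methods.** Garg and Könemann [12] limit each step by the relative change it causes in a constraint. Our clocks come from this idea. For pure packing and covering, Koufogiannakis and Young [13] couple two sampling players and obtain time $\tilde O(\mathrm{nnz}+(n+d)/\varepsilon^2)$. Theirs is the closest earlier algorithm, and they ask whether it extends to mixed programs.

Accelerated coordinate descent solves pure programs in time $\tilde O(\mathrm{nnz}/\varepsilon)$ [14, 15]. Diakonikolas and Kornowski [16] recently obtained $1/\varepsilon$ dependence for packing and covering with a deterministic parallel method. For mixed programs, the best nearly linear width-independent bounds that we know are those of Young [17] and of Chekuri and Quanrud [18]. Boob et al. [19] reach $1/\varepsilon$ at the cost of a width factor. Table 1 lists these bounds.

## 3 Preliminaries about Margins

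Let $A\in\mathbb R^{n\times d}$ have rows $A_i$, each a feature vector multiplied by its label. A vector $\theta$ is a *separator* if $A\theta>0$. Inequalities and absolute values of vectors and matrices are entrywise, and $\|A\|_{\max}=\max_{ij}|A_{ij}|$. We define the *relative margin* and the *range* of a separator by
$$\rho(\theta)=\min_i\frac{A_i\theta}{|A_i||\theta|},\qquad \Delta(\theta)=\frac{\|A\|_{\max}\|\theta\|_1}{\min_i|A_i||\theta|}.$$
Section 4.3 shows that $\rho(\theta)$ is the margin of $\theta$ under the best rescaling.

We assume that input matrices have no zero row or column. Arithmetic, exponentials, logarithms and uniform random reals have unit cost. The notation $\tilde O$ hides powers of $\log(n+d)$, $\log(1/\varepsilon)$ and $\log\log\Delta$.

To treat examples and parameters alike, we work with a skew-symmetric matrix $S\in[-1,1]^{N\times N}$. In the applications,
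$$S=\begin{pmatrix}0&B\\-B^\top&0\end{pmatrix},\tag{1}$$
where $B$ is a perturbed data matrix. Each index, or *arm*, is then an example or a parameter. For $Z\ge0$, define the violations and activities
$$V=-SZ,\qquad U=\mathbf 1+|S|Z.$$
Given $\varepsilon\in(0,1]$ and $T\ge3$, our goal is to find $Z>0$ with
$$V_j\le\varepsilon U_j\quad\text{and}\quad Z_jU_j\ge T\qquad\text{for all }j.\tag{2}$$
This is an approximate analogue of Tucker's theorem on skew-symmetric systems [20]. The first condition measures each violation on its own scale. The second excludes trivial solutions.

## 4 Double Bandit Sampling

### 4.1 Adaptive Selection of Examples and Parameters

Let $M$ be the number of nonzero entries of $S$, and let $\deg(j)$ be the number in row $j$. We first replace $\varepsilon$ by $\min\{\varepsilon,\sqrt{N/M}\}$. For a sufficiently large absolute constant $C_0$, set
$$m=\frac MN,\quad \ell=C_0\log\frac{N\log T}{\varepsilon},\quad p=\frac\ell\varepsilon,\quad \eta=\frac{2^{-14}}{\ell\sqrt m},\quad c=2^{-10}.$$

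Arm $j$ stores a scale $\sigma_j$, a weight $a_j$, a snapshot $w_j$, and an estimate $s_j$ of the recent change in $V_j/\sigma_j$. It plays
$$z_j=a_j(1+8s_j).$$
The algorithm runs in continuous time. Its events arrive at Poisson rates that stay constant between events.

---

**Algorithm 1: DBS**

1. Initialize $Z_j=0$, $\sigma_j=1/p$, $a_j=w_j=p$ and $s_j=0$ for all $j$.
2. Between events, follow $\dot Z_j=z_j$ and $\dot s_j=-(Sw)_j/\sigma_j$.
3. **Sample.** For each pair $(j,k)$, at rate $|S_{jk}|a_k/(\eta\sigma_j)$, set
$$s_j\leftarrow s_j-\eta\,\mathrm{sign}(S_{jk})\,(z_k-w_k)/a_k.$$
4. **Reset.** If $|s_j|\ge1/32$ immediately after such a sample, set
$$a_j\leftarrow\max\{a_je^{s_j+c},\,1/\sigma_j\},\qquad w_j\leftarrow0,\qquad s_j\leftarrow0.$$
5. **Refresh.** For each $j$, at rate $(|S|a)_j/(m\eta\sigma_j)$, compute $U_j$ and $V_j$ exactly. Then set, in order,
$$\sigma_j\leftarrow U_j/p,\qquad a_j\leftarrow e^{\max(V_j,0)/\sigma_j}/\sigma_j,\qquad w_j\leftarrow a_j,\qquad s_j\leftarrow0.$$
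6. Return $Z$ at time $T$.

---

Three features explain the running time.

First, the event rate of arm $j$ is proportional to the growth rate of $\log U_j$. Its total work therefore depends only logarithmically on its final scale.

Second, the variance caused by sampling arm $k$ is proportional to $(z_k-w_k)^2/a_k$. The factor 8 makes $z_k$ react more strongly than an exponential weight would. This earns a surplus in the potential that pays for that variance, arm by arm.

Third, an arm that moves far from its snapshot withdraws it in line 4 and is then sampled directly. Its weight can change many times before the next refresh without being sent to its neighbors.

Define the *work* of a run as the number of samples plus $\deg(j)$ for each refresh of an arm $j$. All proofs are in the appendix.

**Theorem 1.** *Let $S\in[-1,1]^{N\times N}$ be skew-symmetric with no zero row, and let $\varepsilon\in(0,1]$ and $T\ge3$. With probability at least $4/5$, Algorithm 1 returns $Z>0$ satisfying (2), and its work is*
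$$O\big((M+\sqrt{MN}/\varepsilon)\,\ell^3\log T\big).$$

### 4.2 Update of the Distribution

The sampling distribution is proportional to $|S_{jk}|a_k/\sigma_j$. The weights $a_k$ change often, but the scales $\sigma_j$ change only at refreshes. We therefore draw $k$ first and $j$ second, using segment trees as in [3].

**Lemma 1.** *A run of Algorithm 1 with work $K$ can be simulated exactly in time $O((M+K)\log N)$.*

Applying Theorem 1 and Lemma 1 to a matrix of the form (1) gives our general result.

**Theorem 2.** *Let $G\in\mathbb R^{n\times d}$, $\rho\in[0,1]$, $\varepsilon\in(0,1]$ and $\Delta\ge2$ be given. Assume that some nonzero $x^*\ge0$ satisfies*
$$Gx^*\ge\rho|G|x^*,\qquad \min_i(|G|x^*)_i\ge\|G\|_{\max}\|x^*\|_1/\Delta.$$
*Then we can find $x>0$ with $Gx\ge(\rho-\varepsilon)|G|x$ in expected time*
$$\tilde O\Big(\big(\mathrm{nnz}+\sqrt{\mathrm{nnz}\,(n+d)}/\varepsilon\big)\log\Delta\Big).\tag{3}$$

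**Theorem 3.** *Assume that $A$ has a separator $\theta^*$ with $\rho(\theta^*)\ge\rho>0$ and $\Delta(\theta^*)\le\Delta$, where $\Delta\ge2$.*

*(a) Given $\rho$, $\Delta$ and $\varepsilon\in(0,\rho)$, we can find a separator with relative margin at least $\rho-\varepsilon$ in expected time (3).*

*(b) Without knowing $\rho$ or $\Delta$, we can find a separator in expected time (3) with $\varepsilon=\rho$.*

### 4.3 Comparison with Fixed Scalings

Let $W$ and $D$ be positive diagonal matrices that rescale the examples and the features. For conjugate exponents $q,q'\in[1,\infty]$, the usual margin of $D^{-1}\theta$ on the data $WAD$ is
$$\gamma_q(\theta;W,D)=\frac{\min_iW_{ii}A_i\theta}{\big(\max_iW_{ii}\|A_iD\|_q\big)\,\|D^{-1}\theta\|_{q'}}.$$
The perceptron uses $q=2$, and boosting uses $q=\infty$.

**Lemma 2.** *For every separator $\theta$, we have $\rho(\theta)=\sup_{q,W,D}\gamma_q(\theta;W,D)$.*

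Theorem 3 therefore competes with every scaling and every $q$ at once. For instance, make the data doubly heavy-tailed by multiplying entry $(i,j)$ by $i^{-\alpha}j^{-\beta}$, with $\alpha,\beta\ge0$. The correspondingly rescaled separator has the same relative margin, and its range grows by a factor of at most $n^\alpha d^\beta$. For fixed $\alpha$ and $\beta$, our bound changes only by logarithmic factors.

The next lemma shows that both scalings are needed to reach this margin.

**Lemma 3.** *Let $k\ge2$ divide $n$. There is an $n\times n$ matrix with at most $2n$ nonzero entries such that:*

*(a) $\gamma_q(\theta;W,D)\le2^{1-k}$ for every separator and every $q$, whenever $W=I$ or $D=I$;*

*(b) some separator has relative margin $1/3$ and range at most $n4^k$.*

When $k$ is a large constant multiple of $\log n$, the one-sided margins are an arbitrarily small power of $n$, while Theorem 3 gives time $\tilde O(n)$.

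## 5 Linear Programs

Taking $\rho=0$ in Theorem 2 gives a componentwise backward error guarantee, in the sense of Oettli and Prager [21], for systems with arbitrary signs.

**Theorem 4.** *Let $\varepsilon\in(0,1]$ and $\Delta\ge2$ be given. Assume that $Ax\ge b$ has a solution $x^*\ge0$ with*
$$\min_i(|A|x^*+|b|)_i\ge\|[A,b]\|_{\max}(1+\|x^*\|_1)/\Delta.$$
*Then in expected time (3) we can find $x\ge0$ with $(A+\varepsilon|A|)x\ge b-\varepsilon|b|$.*

For general signs, this does not imply that $x$ is close to an exact solution. For packing and covering constraints it is the usual multiplicative guarantee, and the range assumption can be removed.

**Theorem 5.** *Let $P$ and $C$ be nonnegative matrices with $d$ columns, and with $n$ rows and $\mathrm{nnz}$ nonzero entries in total. Assume that $Px\le\mathbf 1$, $Cx\ge\mathbf 1$, $x\ge0$ is feasible. For $\varepsilon\in(0,1]$, we can find $x\ge0$ with $Px\le(1+\varepsilon)\mathbf 1$ and $Cx\ge\mathbf 1$ in expected time*
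$$\big(\mathrm{nnz}+\sqrt{\mathrm{nnz}\,(n+d)}/\varepsilon\big)\cdot\mathrm{polylog}\big((n+d)/\varepsilon\big).$$

Up to logarithms, this is at most both $\mathrm{nnz}/\varepsilon$ and $\mathrm{nnz}+(n+d)/\varepsilon^2$. In particular, it extends the bound of [13] to mixed programs.

**Table 1: Running times, omitting logarithmic factors.**

| Method | Programs | Time |
|---|---|---|
| Koufogiannakis and Young [13] | pure | $\mathrm{nnz}+(n+d)/\varepsilon^2$ |
| Accelerated coordinate descent [14, 15] | pure | $\mathrm{nnz}/\varepsilon$ |
| Young [17] | mixed | $\mathrm{nnz}/\varepsilon^2$ |
| Chekuri and Quanrud [18] | mixed | $\mathrm{nnz}/\varepsilon+n/\varepsilon^2+d/\varepsilon^3$ |
| Boob et al. [19] | mixed | $\mathrm{nnz}\cdot\text{width}/\varepsilon$ |
| DBS | mixed | $\mathrm{nnz}+\sqrt{\mathrm{nnz}\,(n+d)}/\varepsilon$ |

## 6 Conclusion

For linear separation, adapting to the scales of examples and parameters together costs only logarithmic factors, including one for the dynamic range. The same method gives an accelerated width-independent solver for mixed packing-covering programs. Our results are theoretical: the constants are large, and we have not analyzed finite precision. DBS is also sequential. We leave open whether the guarantee of Theorem 2 can be reached in $\mathrm{poly}(\log(nd\Delta),1/\varepsilon)$ parallel rounds.

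## A Proof of Theorem 1

Throughout this section, $\varepsilon$ denotes the reduced value, so $1\le\sqrt m\le1/\varepsilon\le p$. The reduction changes $\ell$ by at most a constant factor. Put
$$\bar\tau=\frac{4p}{\eta}\log(4Npe^\ell T)=O\big(\ell^3\sqrt m\,\log T/\varepsilon\big).$$
Let $Q=N\log T/\varepsilon\ge2$. Then $N\bar\tau=O(\ell^3Q^2)$ and $e^\ell=Q^{C_0}$. We can therefore fix $C_0$ so that $\ell\ge2$ and
$$N(1+\bar\tau)e^{-\ell}\le1/100.\tag{4}$$

### A.1 The potential and a stopping time

An *epoch* of arm $j$ lasts from one refresh of $j$ to the next, with time 0 counted as a refresh. Let $\chi_j=1$ if $j$ has been reset in its current epoch, and $\chi_j=0$ otherwise. Thus $w_j=(1-\chi_j)a_j$. Define
$$F_j=a_j\sigma_j,\qquad r_j=\frac{z_j-w_j}{a_j}=\chi_j+8s_j,\qquad \tau_j(t)=\int_0^t\frac{(|S|a)_j}{\eta\sigma_j}\,dt'.$$
Lines 1, 4 and 5 ensure $F_j\ge1$. In the local time $\tau_j$, samples that update $s_j$ arrive at rate 1, and refreshes of $j$ arrive at rate $1/m$.

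Let $E_j$ be the sampling error in the current epoch, defined as follows. It starts at zero, receives the same jumps as $s_j$ in line 3, and is unaffected by resets. Between events it follows
$$\dot E_j=(S(z-w))_j/\sigma_j.$$
Per unit time, the jumps in line 3 have first and second moments
$$-\frac{(S(z-w))_j}{\sigma_j}\qquad\text{and}\qquad \nu_j:=\frac\eta{\sigma_j}\sum_k|S_{jk}|a_kr_k^2.\tag{5}$$
Hence, within an epoch, $E_j$ has zero mean drift and its predictable quadratic variation grows at rate $\nu_j$.

Our potential is $L=\sum_jL_j$, where
$$L_j=F_j\big(1+s_j+4s_j^2+(1-\chi_j)(2E_j^2-E_j)\big).$$
Initially $L=N$. We say that an *alarm* occurs when one of the following happens.

1. Some arm $j$ spends local time $\ell$ without a sample that updates $s_j$.
2. Some epoch reaches local length $m\ell$.
3. Some $|E_j|$ is at least $c/2$.
4. The potential $L$ is at least $e^\ell$.

Let $t_*$ be the minimum of $T$ and the time of the first alarm. Alarms are used only in the analysis.

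**Lemma A.1.** *Up to and including time $t_*$, and also between lines 3 and 4 of an event,*
$$|s_j|\le\tfrac1{16},\quad \tfrac12a_j\le z_j\le\tfrac32a_j,\quad |r_j|\le\tfrac32,\quad |E_j|\le\tfrac34c,\quad L_j\ge\tfrac12F_j.$$
*Moreover, $\sigma_j$ is nondecreasing, $p\sigma_j\le U_j\le2p\sigma_j$, and $\tau_j\le\bar\tau$.*

*Proof.* We use induction over events. After a refresh of $j$, or a sample and its reset test, we have $|s_j|<1/32$. Since $0\le w\le a$, we have $|\dot s_j|\le\eta\dot\tau_j$. Before the next sample, the drift therefore changes $s_j$ by at most $\eta\ell\le2^{-14}$. By induction, that sample changes it by at most $3\eta/2$. This proves $|s_j|\le1/16$, and the bounds on $z_j$ and $r_j$ follow.

Similarly, $|E_j|\le c/2+3\eta/2\le3c/4$. Thus $L_j\ge F_j(1-1/16-c)\ge F_j/2$.

Since $z>0$, both $U_j$ and $\sigma_j$ are nondecreasing, and $U_j\ge p\sigma_j\ge1$. From $\dot U_j=(|S|z)_j$ we get
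$$\tfrac12\eta\sigma_j\dot\tau_j\le\dot U_j\le\tfrac32\eta\sigma_j\dot\tau_j.$$
Within an epoch, $U_j$ grows by at most $\frac32\eta m\ell\,\sigma_j\le\sqrt m\,\sigma_j\le p\sigma_j$. Hence $U_j\le2p\sigma_j$. The lower bound on $\dot U_j$ now gives $\dot U_j/U_j\ge\eta\dot\tau_j/(4p)$, so
$$\tau_j\le(4p/\eta)\log U_j.$$

Before $t_*$ we have $F_k\le2e^\ell$ and $\sigma_k\ge1/p$. Thus $z_k\le3pe^\ell$, and $U_j\le1+3Npe^\ell T\le4Npe^\ell T$. This proves $\tau_j\le\bar\tau$. The same bounds show that all rates are bounded before $t_*$, so events do not accumulate. ∎

Consequently, by time $t_*$ each arm has in expectation at most $\bar\tau$ samples and at most $\bar\tau/m$ refreshes.

### A.2 Resets and refreshes

We repeatedly use $e^x\le1+x+x^2$ for $|x|\le1$.

**Lemma A.2.** *Up to time $t_*$, a reset increases $L$ by at most 1.*

*Proof.* Omit the subscript $j$. At a reset, $s^2\ge c$ and $|E|\le3c/4$. Therefore $c+2c^2+|E|\le2c\le2s^2$, and
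$$e^{s+c}\le1+s+c+2s^2+2c^2\le1+s+4s^2-|E|.$$
For either value of $\chi$, it follows that $Fe^{s+c}$ is at most the value of $L_j$ just before the reset. The new value is $\max\{Fe^{s+c},1\}$. ∎

**Lemma A.3.** *Up to time $t_*$, whenever $|E_j|\le c/2$,*
$$e^{V_j/\sigma_j}\le L_j-2^{-13}F_jr_j^2.\tag{6}$$
*A refresh of $j$ therefore changes $L$ by at most $1-2^{-13}F_jr_j^2$.*

*Proof.* Omit the subscript on the variables of arm $j$. Between events, $\dot s-\dot E=\dot V/\sigma$. A sample does not change $s-E$. Hence $Fe^{s-E-V/\sigma}$ is constant during an epoch, except at resets. It is at least 1 at the start, and each reset multiplies it by at least $e^c$. Thus
$$e^{V/\sigma}\le Fe^{s-E-c\chi}.$$

If $\chi=0$, then $r=8s$, and
$$Fe^{s-E}\le F(1+s-E+2s^2+2E^2)=L_j-2Fs^2=L_j-Fr^2/32.$$

If $\chi=1$, then $L_j\ge Fe^s$ and $e^{V/\sigma}\le Fe^{s-c/2}$. Therefore
$$L_j-e^{V/\sigma}\ge Fe^s(1-e^{-c/2})\ge F\cdot\frac{15}{16}\cdot\frac c3\ge F\cdot\frac c8\cdot\frac94\ge2^{-13}Fr^2.$$
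This proves (6).

Just before a refresh at or before $t_*$, we have $|E|\le c/2$. The refresh does not decrease $\sigma$. So the new value of $L_j$ is at most $\max\{1,e^{V/\sigma}\}$, evaluated with the old $\sigma$. Now apply (6). ∎

### A.3 The expected change of the potential

**Lemma A.4.** $\mathbb E\,L(t_*)\le N+2N\bar\tau$.

*Proof.* First consider the effect of lines 2 and 3 alone. By (5), the mean drift of $s_j$ is $-(Sz)_j/\sigma_j$, and that of $E_j$ is zero. Both have variance rate $\nu_j$. Since $L_j$ is quadratic in $s_j$ and $E_j$, its mean drift is exactly
$$-F_j(1+8s_j)\frac{(Sz)_j}{\sigma_j}+\big(4+2(1-\chi_j)\big)F_j\nu_j\ \le\ -z_j(Sz)_j+6F_j\nu_j.$$
The first terms sum to $-z^\top Sz=0$. Let $\mu_k=a_k(|S|a)_k$. Because $|S|$ is symmetric,
$$\sum_jF_j\nu_j=\eta\sum_{j,k}|S_{jk}|a_ja_kr_k^2=\eta\sum_k\mu_kr_k^2.$$

Arm $k$ is refreshed at rate $\mu_k/(m\eta F_k)$. Let $J(t)$ count all samples and refreshes up to time $t$. It absorbs the additive 1 in Lemmas A.2 and A.3. The mean drift of $L-J$ before $t_*$ is therefore at most
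$$\Big(6\eta-\frac{2^{-13}}{m\eta}\Big)\sum_k\mu_kr_k^2\le0,$$
where we used $m\eta^2\le2^{-28}$. The rates and increments are bounded, so Dynkin's formula gives
$$\mathbb E\,L(t_*)\le N+\mathbb E\,J(t_*)\le N+2N\bar\tau.\qquad∎$$

### A.4 Completing the proof

We bound the probability that the first alarm occurs by time $T$, separately for each type. Write $H=N(1+\bar\tau)e^{-\ell}$.

**Types 1 and 2.** Given the past at its start, a wait for a sample reaches local length $\ell$ with probability at most $e^{-\ell}$. The same bound holds for an epoch reaching local length $m\ell$. The expected numbers of waits and of epochs started by $t_*$ are each at most $N(1+\bar\tau)$. Each type thus has probability at most $H$.

**Type 3.** We use the following inequality [22]. If a martingale $X$ starts at zero, has jumps of size at most $b$, and has predictable quadratic variation at most $v$, then
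$$\Pr(\sup|X|\ge x)\le2\exp\Big(-\frac{x^2}{2(v+bx)}\Big).$$
Apply it to $E_j$ during one epoch, stopped at $t_*$. Since $\nu_j\le\frac94\eta^2\dot\tau_j$, we may take $b=3\eta/2$ and $v=\frac94\eta^2m\ell$. For $x=c/2=8\cdot2^{-14}$,
$$\frac{x^2}{2(v+bx)}\ge\frac{64\,\ell}{2(9/4+12)}>\ell.$$
Summing over epochs bounds the probability of this type by $2H$.

**Type 4.** Since $L(t_*)\ge0$, Lemma A.4 and Markov's inequality bound its probability by $2H$.

By (4), an alarm occurs with probability at most $6H\le0.06$. Suppose that none occurs. Then (6) at time $T$ gives
$$V_j\le\sigma_j\log L_j\le\ell\sigma_j\le\ell U_j/p=\varepsilon U_j.$$
Also, $F_j\ge1$ implies $z_j(t)\ge1/(2\sigma_j(t))\ge p/(2U_j(T))$ for all $t\le T$. Integrating gives $Z_j(T)U_j(T)\ge pT/2\ge T$. Hence (2) holds.

The expected work up to $t_*$ is at most $N\bar\tau+M\bar\tau/m=2N\bar\tau$. It exceeds $20N\bar\tau$ with probability at most $0.1$. Finally, $N\bar\tau=O(\ell^3\log T\,\sqrt{MN}/\varepsilon)$. In terms of the original $\varepsilon$, this is the claimed bound. The total failure probability is at most $0.16$. ∎

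## B Proofs of Theorems 2 and 3

### B.1 Proof of Lemma 1

For each $k$, keep a segment tree over the nonzero values $|S_{jk}|/\sigma_j$, with sum $\Gamma_k$. Keep one more tree over the values $a_k\Gamma_k$.

The waiting time to the next event is exponential with rate $(1+1/m)\eta^{-1}\sum_ka_k\Gamma_k$. Draw $k$ proportionally to $a_k\Gamma_k$, and then $j$ proportionally to $|S_{jk}|/\sigma_j$. With probability $1/(m+1)$, refresh $j$. Otherwise, perform the sample $(j,k)$. This produces exactly the rates in Algorithm 1.

For each arm, store $(Sw)_j$ and the time at which $s_j$ and $Z_j$ were last evaluated. Until the arm's own variables or $(Sw)_j$ change, $s_j$ is linear in time and $Z_j$ is quadratic. Both can therefore be brought up to date in constant time. We do so before reading or changing any of these quantities.

A sample and a change of $a_j$ take $O(\log N)$ time. A change of $w_j$ affects $\deg(j)$ entries of $Sw$. It occurs only at a refresh or at the first reset of an epoch. A refresh of $j$ also reads $\deg(j)$ entries of $Z$ and updates $O(\deg(j))$ tree leaves. Initialization and output take $O(M)$ time. Summing these costs proves the lemma. ∎

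### B.2 Proof of Theorem 2

Scale $G$ so that $\|G\|_{\max}=1/2$, and let
$$B=G-(\rho-\varepsilon/2)|G|.$$
Then $B$ has the same support as $G$, $|B|\le2|G|$, and $Bx^*\ge\frac\varepsilon2|G|x^*$.

Run Algorithm 1 on (1) with accuracy $\varepsilon/8$ and $T=3\Delta$. Abort if the work exceeds the bound of Theorem 1 or if a scale becomes nonpositive. Check $Z>0$ and (2) in time $O(\mathrm{nnz})$, and repeat on failure. Each attempt takes time (3) and succeeds with probability at least $4/5$.

Write the result as $Z=(y,x)$. Condition (2) implies
$$Bx\ge-\tfrac\varepsilon8(2|G|x+\mathbf 1),\qquad B^\top y\le\tfrac\varepsilon8(2|G|^\top y+\mathbf 1),\qquad y_i\big(2(|G|x)_i+1\big)\ge3\Delta.$$
Multiplying the second inequality by $x^*$ gives
$$\tfrac\varepsilon2\,y^\top|G|x^*\le y^\top Bx^*\le\tfrac\varepsilon4\,y^\top|G|x^*+\tfrac\varepsilon8\|x^*\|_1.$$
Thus $y^\top|G|x^*\le\|x^*\|_1/2$. By the range assumption, $y_i\le\Delta$ for every $i$. The third inequality then gives $|G|x\ge\mathbf 1$. The first now gives $Bx\ge-\frac{3\varepsilon}8|G|x$, and so $Gx\ge(\rho-\varepsilon)|G|x$. ∎

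### B.3 Proof of Theorem 3

For (a), apply Theorem 2 to $G=[A,-A]$, where $x^*$ consists of the positive and negative parts of $\theta^*$. Write the output as $(u,v)$ and set $\theta=u-v$. Then
$$A\theta\ge(\rho-\varepsilon)|A|(u+v).$$
The right side is positive and is at least $(\rho-\varepsilon)|A||\theta|$.

For (b), proceed in rounds $h=1,2,\dots$. In round $h$, consider all guesses $\hat\rho=2^{-i}$ and $\log_2\hat\Delta=2^k$, with integers $i,k\ge0$, such that
$$\big(\mathrm{nnz}+\sqrt{\mathrm{nnz}\,(n+d)}/\hat\rho\big)\log_2\hat\Delta\le2^h\,\mathrm{nnz}.$$
Make one attempt for each guess, with $\varepsilon=\hat\rho/2$. Stop as soon as $A\theta>0$.

Round $h$ takes time $2^h\,\mathrm{nnz}\cdot\mathrm{poly}(h,\log(n+d))$. Some valid guess has $\hat\rho\ge\rho/2$ and $\log\hat\Delta\le2\log\Delta$. Once this guess is included, each round fails with probability at most $1/5$. The expected cost of the later rounds is therefore a convergent series, and the total is (3). ∎

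## C Proofs about Comparison with Fixed Scalings

### C.1 Proof of Lemma 2

For every $i$, Hölder's inequality gives
$$\gamma_q(\theta;W,D)\le\frac{A_i\theta}{\|A_iD\|_q\|D^{-1}\theta\|_{q'}}\le\frac{A_i\theta}{|A_i||\theta|}.$$
Conversely, take $q=1$, $D_{jj}=|\theta_j|+\delta$ and $W_{ii}=1/\|A_iD\|_1$. Then $\|D^{-1}\theta\|_\infty\le1$, so $\gamma_1\ge\min_iA_i\theta/\|A_iD\|_1$. This tends to $\rho(\theta)$ as $\delta\to0$. ∎

### C.2 Proof of Lemma 3

Take $n/k$ diagonal blocks, each with rows $A_1=e_1$ and $A_j=e_j-2e_{j-1}$ for $2\le j\le k$. Every separator has $\theta_k>2^{k-1}\theta_1>0$.

If $D=I$, then $\gamma_q\le A_1\theta/(\|A_1\|_q\|\theta\|_{q'})\le\theta_1/\theta_k$. If $W=I$, Hölder's inequality gives $\gamma_q\le A_1\theta/(|A_k||\theta|)\le\theta_1/\theta_k$. This proves (a).

For (b), set $\theta_j=4^j$ in each block. The relative margin is $(4-2)/(4+2)=1/3$. The range is at most $2\cdot n4^k/4$. ∎

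## D Proofs about Linear Programs

### D.1 Proof of Theorem 4

If $b=0$, return $x=0$. Otherwise, apply Theorem 2 to $G=[A,-b]$ with $\rho=0$ and the vector $(x^*,1)$. We obtain $(u,\lambda)>0$ with
$$Au-\lambda b\ge-\varepsilon(|A|u+\lambda|b|).$$
Return $x=u/\lambda$. ∎

### D.2 Proof of Theorem 5

Let $\delta=\varepsilon/10$. A variable that appears in no packing row can be set large enough to satisfy every covering row that contains it. Remove these variables and rows. Scale each remaining column so that $\max_iP_{ij}=1$. Every feasible solution of the remaining system then satisfies $x^*\le\mathbf 1$.

Next, set aside each covering row that has an entry of at least $d/\delta$. The resulting system is feasible, its coefficients are at most $d/\delta$, and each right-hand side has absolute value 1. It satisfies the assumption of Theorem 4 with $\Delta=d(d+1)/\delta$. Applying that theorem with accuracy $\delta$ gives $u\ge0$ with
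$$(1-\delta)Pu\le(1+\delta)\mathbf 1,\qquad(1+\delta)Cu\ge(1-\delta)\mathbf 1$$
on the retained rows. Set
$$x=\frac{1+\delta}{1-\delta}\,u+\frac\delta d\,\mathbf 1.$$
The first term satisfies the retained covering rows, and the second satisfies those set aside. Every packing row has value at most
$$\Big(\frac{1+\delta}{1-\delta}\Big)^2+\delta\le1+6\delta\le1+\varepsilon.$$
Finally, undo the column scaling. Since $\log\Delta=O(\log(2d/\varepsilon))$, the running time is as claimed. ∎
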